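# Explainable $k$-means. One tree for every $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold decision tree can be pruned to any size, so one may ask for a single tree that explains $k$-means for all $k$ at once. We show that this becomes possible at $k^{4\pm o(1)}$ leaves. With $k^a$ leaves, for any $a<4$, the competitive ratio is not bounded by any function of $k$. In the other direction, we build in polynomial time one tree that, for every $k$ and $\varepsilon$, has a $\tilde O(\log^2k)$ competitive pruning with $O(k^4)$ leaves and a $(1+\varepsilon)$ competitive pruning with $(k/\varepsilon)^{O(1/\varepsilon)}$ leaves. The exponent $1/\varepsilon$ is optimal up to a constant factor.

The fourth power disappears when a tree is measured by the entropy of its leaves. We give a random cutting rule that uses no centers and no parameters, and that attains Shannon's rate–distortion function up to absolute constant factors, at every rate and in every dimension. The same analysis gives a worst-case guarantee for greedy splitting by gain ratio.

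## 1 Introduction

The $k$-means problem asks to partition a data set $X\subset\mathbb R^d$ of $n$ points into $k$ clusters, minimizing the total squared distance from the points to the centroids of their clusters. We denote the optimum by $\mathrm{OPT}_k(X)$. Membership in an optimal cluster may depend on all $d$ features. Dasgupta, Frost, Moshkovitz, and Rashtchian (2020) therefore proposed *explainable* clusterings, whose clusters are the leaves of a decision tree with tests of the form $x_i\le t$. The cost of such a threshold tree is
$$\operatorname{cost}(X,\mathcal T)=\sum_{\text{leaves }u}\ \sum_{x\in u}\|x-\bar u\|^2,$$
where $\bar u$ is the centroid of $u$. Its competitive ratio is $\operatorname{cost}(X,\mathcal T)/\mathrm{OPT}_k(X)$.

With $k$ leaves, the best worst-case ratio is $\tilde\Theta(k)$. Makarychev and Shan (2022) discovered that $(1+\delta)k$ leaves reduce it to $\tilde O(\delta^{-1}\log^2k)$. Their algorithm, like the earlier algorithms with guarantees, rounds a reference solution with $k$ centers. A different $k$ gives an unrelated tree.

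A decision tree is usually used in another way. One grows it once, reads its top for a coarse summary, and opens nodes for more detail. Each finer explanation then extends the coarser ones. Without explainability, this consistency is cheap: every data set has nested clusterings that are $O(1)$ competitive for all $k$ (Plaxton, 2006; Lin et al., 2010). We ask how much bigger an explainable tree must be in order to serve every $k$.

### 1.1 Our Results

A *pruning* of a tree is obtained by replacing some of its subtrees with leaves. Every leaf is a cluster with its own centroid.

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that receives only $X$ and, with high probability, returns a threshold tree such that for every $k\ge2$ and $\varepsilon\in(0,1)$:*

*(a) some pruning with at most $81k^4$ leaves costs at most $\tilde O(\log^2k)\,\mathrm{OPT}_k(X)$;*

*(b) some pruning with at most $(k/\varepsilon)^{O(1/\varepsilon)}$ leaves costs at most $(1+\varepsilon)\,\mathrm{OPT}_k(X)$.*

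Part (a) follows from the theorem of Makarychev and Shan by a doubling argument. Part (b) needs a new algorithm. It competes with the true optimum, which the algorithm does not know. The next two theorems show that both exponents are tight.

**Theorem 1.2.** *For every $a<4$ and $k_0$, there are $c>0$ and arbitrarily large data sets $X$ with the following property. For every threshold tree there is $k\ge k_0$ such that all prunings with at most $k^a$ leaves cost at least $n^c\,\mathrm{OPT}_k(X)>0$.*

Thus hierarchy and explainability, each affordable with $O(k)$ clusters, together require $k^{4-o(1)}$. The bound applies to every algorithm whose cuts do not depend on $k$, including greedy variance reduction followed by optimal pruning.

Define the *entropy* of a tree by $H(\mathcal T)=\sum_{\text{leaves }u}\frac{|u|}n\ln\frac n{|u|}$. This is the average amount of information in the explanation of a point. A tree with $L$ leaves has entropy at most $\ln L$.

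**Theorem 1.3.** *For all $L\ge k\ge4$, there is a data set on which every threshold tree of entropy at most $\ln L$ costs at least $\big(1+\frac{\ln k}{80\ln L}\big)\mathrm{OPT}_k(X)$.*

Hence ratio $1+\varepsilon$ requires $k^{\Omega(1/\varepsilon)}$ leaves, even when $k$ is known. We do not determine the best ratio between the regimes (a) and (b), and the constant in the exponent of (b) is large.

For entropy, there is no counterpart of the fourth power.

**Theorem 1.4.** *There is a random process, depending only on $X$, that grows nested threshold trees $(\mathcal T_s)_{s\ge0}$ with the following property. Let $x$ be uniform in $X$. Let $Q$ be any finitely valued random variable with mutual information $\mathbb I(x;Q)\le R$ and $\mathbf E\|x-\mathbf E[x\mid Q]\|^2\le D$. Then for all $s>0$,*
$$\tfrac1n\mathbf E\operatorname{cost}(X,\mathcal T_s)\le D+O(R/s),\qquad \mathbf E\,H(\mathcal T_s)\le R+O\big(sD+\sqrt{sDR}\big).$$

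The pairs $(R,D)$ allowed here include Shannon's rate–distortion curve, which lower bounds all codes. At time $s=R/D$, the tree has distortion $O(D)$ and entropy $O(R)$.

For $k$-means, let $Q$ be the optimal cluster of $x$, and let $R=\ln k$. At time $\delta^2/(DR)$, where $\delta\le1$, the ratio is $O(\delta^{-2}\log^2k)$ and the entropy is $\ln k+O(\delta)$. At time $R/(\varepsilon D)$, the ratio is $1+O(\varepsilon)$ and the entropy is $O(\varepsilon^{-1}\log k)$. The same process gives these bounds, in expectation, for every $k$.

When a reference clustering is available, this trade-off is also attained greedily, by the gain ratio criterion of Quinlan (1993).

**Theorem 1.5.** *For every partition of $X$ into $k$ clusters and every $\varepsilon\in(0,\infty)$, greedy splitting by gain ratio, stopped as in Section 8, gives a tree of entropy at most $(1+O(\varepsilon^{-1/2}+\varepsilon^{-1}))\ln k$. Its cost is at most $1+\varepsilon$ times the cost of the partition.*

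### 1.2 Related Work

Dasgupta et al. (2020) proved a ratio of $O(k^2)$ for trees with $k$ leaves. Makarychev and Shan (2021), Gamlath et al. (2021), and Esfandiari et al. (2022) improved it to $\tilde O(k)$, and Gupta et al. (2023) to $O(k\log\log k)$. Frost et al. (2020) proposed using additional leaves and observed experimentally that the ratio of their greedy algorithm ExKMC approaches 1. The closest work is that of Makarychev and Shan (2022). Besides their bi-criteria bound, they proved that ExKMC with $(1+\delta)k$ leaves can have ratio $\tilde\Omega(k^2)$. Argov and Wagner (2025) use a Cheeger inequality to bound the conductance of a single threshold cut, and give a heuristic that needs no reference clustering.

Guarantees for all levels of an unconstrained hierarchy go back to Dasgupta and Long (2005). The number 4 is the competitive ratio of online bidding, which Chrobak et al. (2008) applied to incremental medians. In their setting it multiplies the number of centers. We show that for threshold trees it appears in the exponent.

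Our cutting rule starts from that of Makarychev and Shan (2022), whose threshold has density proportional to its distance from a median. We run it with exponential clocks, as in the Mondrian process (Roy and Teh, 2008) and in Gupta et al. (2023). The analysis is modeled on stochastic localization (Eldan, 2013) and the relation between information and estimation error (Guo et al., 2005), with cuts in place of Gaussian observations. The first inequality of Lemma 5.1 is in the spirit of the weighted Pinsker inequalities of Bolley and Villani (2005). Entropy potentials like ours appear in correlation rounding (Raghavendra and Tan, 2012) and in the analysis of top-down learners (Kearns and Mansour, 1999). For entropy-coded scalar quantization, Ziv (1985) bounds the loss in rate by $O(d)$, whereas Theorem 1.4 does not depend on $d$.

## 2 Preliminaries

Data sets are multisets, norms are Euclidean, and $\lesssim$ hides an absolute constant. We identify a node of a tree with its *cell*, the set of data points that reach it. The cut $(i,t)$ separates $x_i\le t$ from $x_i>t$. Cuts with an empty side are omitted. Running time counts operations on real numbers.

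For a set $Y$, let $\bar Y$ be its centroid, $V(Y)=\sum_{x\in Y}\|x-\bar Y\|^2$, and $\operatorname{cost}(Y,C)=\sum_{x\in Y}\min_{c\in C}\|x-c\|^2$. If the sets $Y_j$ partition $Y$, then
$$V(Y)=\sum_jV(Y_j)+\sum_j|Y_j|\,\|\bar Y_j-\bar Y\|^2.\tag{1}$$
In particular, refining a tree never increases its cost. A distribution $\nu$ has mean $\bar\nu$ and variance $\operatorname{Var}\nu=\mathbf E_\nu\|x-\bar\nu\|^2$.

Let $h(q)$ be the binary entropy and $\operatorname{kl}(q,p)$ the binary relative entropy, both in nats. We use the standard bounds $h(q)\le q\ln(e/q)$ and
$$\operatorname{kl}(q,p)\ge q\ln\frac qp-q+p\ge\frac{(q-p)^2}{2\max\{p,q\}}.\tag{2}$$

**Theorem 2.1** (Makarychev and Shan, 2022). *Given $X$, a set $C$ of $k$ centers, and $\delta\in(0,1)$, a randomized polynomial-time algorithm finds a threshold tree with at most $(1+\delta)k$ leaves in expectation and expected cost $O(\delta^{-1}\log^2k\log\log k)\operatorname{cost}(X,C)$.*

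Take $\delta=1/2$ and centers from a constant factor approximation (Ahmadian et al., 2017). By Markov's inequality, with probability at least $1/4$ the tree has at most $3k$ leaves and cost $\tilde O(\log^2k)\mathrm{OPT}_k(X)$. By repetition, we obtain such a *base tree* $\mathcal B_k$ for all $2\le k\le n$ with high probability. We condition on this event.

## 3 Algorithm

Consider a cell $u$ and a coordinate $i$. Let $m_i$ be a median of $x_i$ over $u$, and let $\sigma_i$ be the average of $|x_i-m_i|$. For $t\ne m_i$, the *far side* of the cut $(i,t)$ is the side that does not contain $m_i$. It holds a fraction $p\le1/2$ of $u$. When $p>0$, define
$$\lambda_u(i,t)=\frac{|t-m_i|+\sigma_i}{\ln(1/p)}.$$

> **Function Random-Cuts**
>
> **Input:** a set $U$ and a number $\alpha\in[0,1)$.
>
> - Call a cut of a cell *admissible* if its far side holds more than $\alpha|U|$ points.
> - Start at time 0 with the single leaf $U$. Each leaf $u$ is independently split by its admissible cut $(i,t)$ at rate $\lambda_u(i,t)\,dt$.
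> - Return the tree when no leaf has an admissible cut.

Thus each leaf waits an exponential time and then draws a cut with density proportional to $\lambda_u$. For $\alpha>0$, the tree has at most $1/\alpha$ leaves. The process in Theorem 1.4 is Random-Cuts$(X,0)$.

> **Function Peel**
>
> **Input:** a set $Y$, translated so that $\bar Y=0$, and an integer $N$. If $V(Y)=0$, do nothing.
>
> - Sample $N$ independent pairs $(z,i)\in Y\times[d]$, each with probability $z_i^2/V(Y)$.
> - Sort the sets $F(z,i)=\{x\in Y:x_i/z_i\ge1\}$ by increasing size.
> - In this order, cut each set off from the remaining points.

Every step is a threshold cut. We call the resulting leaves *pieces*. There are at most $N+1$ of them.

For integers $k\ge2$ and $M\ge1$, set
$$\eta=\frac1{k^2M},\qquad\kappa=\frac{\eta^2}8,\qquad N=\Big\lceil\frac{128}{\kappa^3}\ln\frac1\eta\Big\rceil.$$
Let $K$ be the least power of two with $K\ge(N+1)/(\kappa\eta)$, and let $\beta=K^{-5}$.

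> **Function Candidate$(k,M)$**
>
> - Apply Peel to every leaf of $\mathcal B_k$.
> - For $M+7$ *rounds*, replace every current leaf $U$ by Random-Cuts$(U,\beta^9)$.

Since $K=(kM)^{O(1)}$, the result has at most $3k(N+1)K^{45(M+7)}=(kM)^{O(M)}$ leaves.

> **Hierarchy Construction**
>
> - Form a pool consisting of the one-leaf tree, a tree that isolates all distinct points, all base trees, and $n^2$ independent runs of Candidate$(k,M)$ for each $2\le k\le n$ and $1\le M\le n$.
> - Start from the one-leaf tree. For $j=0,1,\dots$, attach to every current leaf the cheapest tree in the pool that has at most $L_j=2^{2^j}$ leaves. Stop after the first $j$ with $L_j\ge n$.

All trees have at most $n$ leaves, so the running time is polynomial.

## 4 Proof Overview

### 4.1 Cost of Clustering

Follow a random point of one cluster down the tree. Its path reveals two kinds of information. The first kind distinguishes the cluster from the rest of the data, and it totals at most $\ln k$ on average. The second kind only splits the cluster.

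The density $\lambda$ is chosen to control both. The first kind arrives at a rate at least proportional to the squared distance between the centroid of the cluster and the centroid of the cell. So this distance cannot stay large for long. The rate of the second kind is controlled by the variance of the cluster. Neither statement requires the algorithm to know the cluster, and together they give Theorem 1.4.

To bound the number of leaves, we forbid small cells. This is dangerous when a tiny group of remote points carries much of the cost. Peel moves such a group into a piece of comparable size. After that, events of polynomially small probability are harmless. Seven rounds give a constant ratio, and a potential argument shows that $M$ more rounds give ratio $1+O(1/M)$.

### 4.2 Number of Leaves

Attaching one tree below another multiplies their sizes. Logarithms of sizes therefore add, like bids in online bidding, and doubling the bids gives the exponent 4.

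In the lower bound, the cluster of a binary string is the position of its last 1. To find it among the first $k$ positions cheaply, a tree must scan backwards from some position $t\ge k$. This is its bid. Once $k$ exceeds $t$, each of the $t$ resulting leaves needs a new scan, so the multiplication is forced.

## 5 Entropy of the Random Tree

Let $\nu$ be any distribution on a cell $u$. For a cut, let $q$ be the $\nu$-probability of its far side. Define
$$I=\sum_i\int_{\rm adm}\lambda\operatorname{kl}(q,p)\,dt,\qquad J=\sum_i\int_{\rm adm}\lambda\,h(q)\,dt,\qquad\zeta^2=\sum_i\Big(\int_{\rm inadm}|q-p|\,dt\Big)^2,$$
where the integrals are over admissible or inadmissible thresholds, as indicated. If $\alpha=0$, then $\zeta=0$.

**Lemma 5.1.** *We have*
$$\|\bar\nu-\bar u\|^2\lesssim I+\zeta^2,\qquad J\lesssim\operatorname{Var}\nu+\sqrt{(I+\zeta^2)\operatorname{Var}\nu}.$$

*Proof.* Fix a coordinate $i$, and let $I_i,J_i,\zeta_i^2$ be its terms in the three sums. Write $m=m_i$, $\sigma=\sigma_i$, and $w=|t-m|+\sigma$. We may assume $\sigma>0$. Let $a$ and $\omega$ be the mean and standard deviation of $x_i$ under $\nu$.

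Let $\Delta=\int_{\mathbb R}|q-p|\,dt$. This is the $L_1$ distance between two distribution functions. So the averages of a 1-Lipschitz function of $x_i$ under $\nu$ and over $u$ differ by at most $\Delta$. In particular, $|a-\bar u_i|\le\Delta$. We prove
$$(\Delta-\zeta_i)^2\lesssim I_i,\qquad J_i\lesssim\omega^2+\omega\Delta+\omega\sqrt{I_i}.\tag{3}$$
The lemma follows by summing over $i$ and applying Cauchy–Schwarz.

*First inequality.* Divide the admissible thresholds into $E_1=\{q\le\sqrt p\}$ and $E_2=\{q>\sqrt p\}$. On $E_1$, (2) gives $(q-p)^2\le2\sqrt p\operatorname{kl}(q,p)$. Markov's inequality gives $p\le2\sigma/w$. Using Cauchy–Schwarz and $\sqrt p\ln(1/p)\le4p^{1/4}$, we get
$$\Big(\int_{E_1}|q-p|\Big)^2\le I_i\int_{E_1}\frac{2\sqrt p\ln(1/p)}w\lesssim I_i\int_{\mathbb R}\frac{\sigma^{1/4}}{w^{5/4}}\,dt=8I_i.$$

On $E_2$, the ratio $y=q/p$ exceeds $p^{-1/2}\ge\sqrt2$. By (2),
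$$\operatorname{kl}(q,p)\ge q(\ln y-1+1/y)\gtrsim q\ln y\ge\tfrac12q\ln(1/p).$$
Hence $\int_{E_2}|t-m|\,q\,dt\lesssim I_i$. Every function $0\le f\le1$ satisfies $(\int f)^2\le4\int|t-m|f$, because for a given $\int f$ the right side is minimized by the indicator of an interval centered at $m$. Taking $f=q\mathbf 1_{E_2}$ gives $(\int_{E_2}|q-p|)^2\lesssim I_i$.

*Second inequality.* The average of $|x_i-a|$ over $u$ is at most $\omega+\Delta$. Since $m$ is a median, $\sigma\le\omega+\Delta$ and $|a-m|\le2(\omega+\Delta)$. Thus $w\le|t-a|+b$, where $b=3(\omega+\Delta)$.

For $|t-a|\le b$, we have $\lambda\lesssim b$. Chebyshev's inequality gives $\min\{q,1-q\}\le\omega^2/(t-a)^2$. As $h(q)\lesssim\min\{q,1-q\}^{3/4}$, we obtain $\int h(q)\,dt\lesssim\omega$. These thresholds contribute $O(b\omega)$ to $J_i$.

For $|t-a|>b$, the points $a$ and $m$ are on the same side of $t$. So over these thresholds,
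$$\int wq\,dt\le2\int|t-a|\,q\,dt\le\omega^2.$$
Write $h(q)\le q\ln(e/p)+q\ln(p/q)$. If $q\ge p/2$, the last term is at most $q$. Otherwise it is at most $\sqrt{qp}\le\sqrt{8q\operatorname{kl}(q,p)}$, by (2). Therefore
$$\lambda h(q)\lesssim wq+\sqrt{wq}\,\sqrt{\lambda\operatorname{kl}(q,p)}.$$
By Cauchy–Schwarz, these thresholds contribute $O(\omega^2+\omega\sqrt{I_i})$. ∎

Now run Random-Cuts$(U,\alpha)$. Let $\mu$ be uniform on $U$, and let $\nu$ be any distribution on $U$. Draw $x\sim\nu$ independently of the process, and let $u_s$ be its leaf at time $s$.

A given history of this leaf is equally likely for all points of $u_s$. So, given the history, $x$ has distribution $\nu_s=\nu(\cdot\mid u_s)$. Consequently, $u_s$ is a finite Markov chain and $\bar\nu_s$ is a martingale. Let $I_s,J_s,\zeta_s$ be the quantities of Lemma 5.1 for $(u_s,\nu_s)$, and put
$$G_s=\ln\frac{\nu(u_s)}{\mu(u_s)},\qquad S_s=\ln\frac1{\nu(u_s)}.$$
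In expectation, a cut increases $G$ by $\operatorname{kl}(q,p)$ and $S$ by $h(q)$. Dynkin's formula and the data processing inequality give, for every stopping time $\tau\le\infty$,
$$\mathbf E\int_0^\tau I_s\,ds=\mathbf E\,G_\tau\le\mathrm{KL}(\nu\|\mu),\qquad\mathbf E\int_0^\tau J_s\,ds=\mathbf E\,S_\tau.\tag{4}$$

**Proof of Theorem 1.4.** Take $U=X$ and $\alpha=0$. Let $\nu$ be the law of $x$ given $Q$, and let expectations also average over $Q$. Then $\mathbf E\,\mathrm{KL}(\nu\|\mu)\le R$ and $\mathbf E\operatorname{Var}\nu_s\le D$. By Lemma 5.1,
$$\tfrac1n\mathbf E\operatorname{cost}(X,\mathcal T_s)=\mathbf E\operatorname{Var}\nu_s+\mathbf E\|\bar\nu_s-\bar u_s\|^2\le D+O(\mathbf EI_s).$$
The left side is non-increasing in $s$. Averaging over times in $[0,s]$ and using (4) bounds it by $D+O(R/s)$.

Next, $\mathbf EH(\mathcal T_s)=\mathbf EG_s+\mathbf ES_s$. The first term is at most $R$. By (4), Lemma 5.1, and Cauchy–Schwarz,
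$$\mathbf ES_s\lesssim\int_0^s\Big(D+\sqrt{D\,\mathbf EI_{s'}}\Big)ds'\le sD+\sqrt{sDR}.\qquad∎$$

## 6 Approximation Factor

### 6.1 One Round

Let $\ell=\ln(1/\beta)$ and run Random-Cuts$(U,\beta^9)$. For a path $(u_s)$, let $\tau_1$ be the first time at which $\mu(u_s)<\beta^2$. Define
$$y=\frac1{\tau_1}\int_0^{\tau_1}\bar u_s\,ds,$$
with $y=\bar u_\infty$ if $\tau_1=\infty$. For a fixed run, $y$ depends only on the final leaf.

**Lemma 6.1.** *Suppose that $V(U)\le K^2|U|$. Let $A\subseteq U$ have at least $\beta|U|$ points, all within distance $r\ge1/K$ of a point $c$. Let $\nu$ be uniform on $A$. Then*
$$\mathbb P\{\|y-c\|>\xi r\}\lesssim\beta+\xi^{-2/3}\quad\text{for all }\xi>0,\tag{5}$$
$$\|\bar A-\bar U\|^2\lesssim\mathbf E\|\bar\nu_\infty-\bar A\|^2+\frac{r^2}\ell\mathbf EG_\infty+\mathbf E\sup_s\|\bar u_s-\bar U\|^2+K^{-2}.\tag{6}$$

*Proof.* Let $\tau_2$ be the first time at which $\nu(u_s)<\beta\mu(u_s)$. The maximal cells with this property are disjoint, so $\mathbb P\{\tau_2<\infty\}\le\beta$. Let $\tau=\min\{\tau_1,\tau_2\}$.

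Suppose that $s<\tau$. Then $|A\cap u_s|\ge\beta^4|U|$, so every cut has $|q-p|\le p|u_s|/(\beta^4|U|)$. For each $i$, at most $2\beta^9|U|$ points lie on the far side of some inadmissible cut in coordinate $i$. The integral of $p|u_s|$ over these cuts is at most the sum of $|x_i-m_i|$ over these points. A median is within one standard deviation of the mean, so $\sum_i\sum_{x\in u_s}(x_i-m_i)^2\le2V(U)$. By Cauchy–Schwarz,
$$\zeta_s^2\le\frac{2\beta^9|U|\cdot2V(U)}{\beta^8|U|^2}\lesssim K^{-2}.$$
Since $\operatorname{Var}\nu_s\le r^2$, Lemma 5.1 gives
$$\|\bar\nu_s-\bar u_s\|^2\lesssim I_s+K^{-2},\qquad J_s\lesssim r^2+r\sqrt{I_s}\qquad(s<\tau).\tag{7}$$

We have $\mathrm{KL}(\nu\|\mu)\le\ell$. If $\tau<\infty$, then $\nu(u_\tau)<\beta$, that is, $S_\tau>\ell$. For $\theta\in(0,1]$, let $s_\theta=\theta^2\ell/r^2$. By (4) and (7),
$$\mathbb P\{\tau\le s_\theta\}\le\frac{\mathbf ES_{\min\{\tau,s_\theta\}}}\ell\lesssim\frac{s_\theta r^2+r\sqrt{s_\theta\ell}}\ell\le2\theta.\tag{8}$$

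Except with probability $\beta+O(\theta)$, we thus have $\tau_2=\infty$, $\tau_1>s_\theta$, and $\int_0^\infty I_s\,ds\le\ell/\theta$. In this case, convexity, (7), and $\|\bar\nu_s-c\|\le r$ give
$$\|y-c\|^2\lesssim r^2+\frac\ell{\theta s_\theta}\lesssim\frac{r^2}{\theta^3}.$$
This proves (5).

For (6), fix an absolute constant $\theta$ for which the probability in (8) is at most $1/2$. Draw $s$ uniformly from $[0,s_\theta]$. Multiply
$$\|\bar A-\bar U\|^2\le3\|\bar A-\bar\nu_s\|^2+3\|\bar\nu_s-\bar u_s\|^2+3\|\bar u_s-\bar U\|^2$$
by $\mathbf 1\{s<\tau\}$ and take expectations. The left side retains at least half its value. The first term on the right is at most $3\mathbf E\|\bar A-\bar\nu_\infty\|^2$, because $\bar\nu_s$ is a martingale. The second is $O(\mathbf EG_\infty/s_\theta+K^{-2})$, by (4) and (7). The third is bounded by the supremum in (6). ∎

### 6.2 Bounded Instances

**Lemma 6.2.** *Suppose that $\sum_{x\in P}\|x\|^2\le\rho^2|P|$. Let $C$ be a nonempty set of at most $K$ centers of norm at most $\rho$. After $M+7$ rounds on $P$, the expected cost is at most*
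$$(1+O(1/M))\operatorname{cost}(P,C)+O(\rho^2|P|/K).$$

*Proof.* Scale so that $\rho=1$. Let $x$ be uniform in $P$, let $c(x)$ be its closest center, and let $D=\mathbf E\|x-c(x)\|^2\le4$. Let $r(x)$ be the least integer power of two that is at least $\max\{\|x-c(x)\|,1/K\}$. Then $\mathbf E\,r(x)^2\le4D+K^{-2}$.

If $r(x)\le K$, the *type* of $x$ is the pair $(c(x),r(x))$. Other points have no type. There are at most $2K^2$ types. A *group* $A$ consists of all points of one type in a leaf $U$. It is *regular* if $|A|\ge\beta|U|$ and $V(U)\le K^2|U|$. Lemma 6.1 applies to regular groups. For every tree,
$$\mathbb P\{x\text{ is in no regular group}\}\le\mathbb P\{r(x)>K\}+2K^2\beta+K^{-2}\lesssim K^{-2}.\tag{9}$$

Let $U$ and $A$ be the leaf and the group of $x$ after $j$ rounds. Define
$$V_j=\mathbf E\|x-\bar U\|^2,\quad W_j=\mathbf E\|x-\bar A\|^2,\quad\Phi_j=\mathbf E\Big[\frac{r(x)^2}\ell\ln\frac{|U|}{|A|}\Big],\quad B_j=\mathbf E\big[\|\bar A-\bar U\|^2\mathbf 1\{A\text{ regular}\}\big].$$
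Points without a type contribute zero to the last three quantities.

*Step 1: $V_7\lesssim D+K^{-2}$.* The first seven rounds associate vectors $y_1,\dots,y_7$ with the leaf of $x$. Following Nemirovski and Yudin (1983), choose the $y_j$ that is the center of the smallest ball containing four of them. Let $y^*$ be its projection onto the unit ball. If four of the vectors are within $\xi r$ of $c\in C$, then the chosen ball has radius at most $2\xi r$ and contains one of those four. So $\|y^*-c\|\le3\xi r$.

Condition on the type $(c,r)$ of $x$. Say that round $j$ *fails* if the group of $x$ is regular at its start and $\|y_j-c\|>\xi r$. Given the earlier rounds and its current leaf, $x$ is uniform in its group. So (5) bounds the conditional probability of each failure, and four failures have probability $O(\beta^4+\xi^{-8/3})$. Integrate this tail, using $\|y^*-c\|\le2$, and apply (9) to the remaining points. We get
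$$\mathbf E\|y^*-c(x)\|^2\lesssim\mathbf E\,r(x)^2+K^{-2}.$$
Since $y^*$ is constant on each leaf, $V_7\le\mathbf E\|x-y^*\|^2\lesssim D+K^{-2}$.

*Step 2: some $j\in\{7,\dots,M+6\}$ has $B_j\lesssim D/M+1/K$.* Multiply (6) by $|A|/|P|$, sum over the regular groups after $j$ rounds, and take expectations. We claim that this gives
$$B_j\lesssim(W_j-W_{j+1})+(\Phi_j-\Phi_{j+1})+(V_j-V_{j+1})+K^{-2}.\tag{10}$$
By (1), the first term of (6) is the expected decrease of $\|x-\bar A\|^2$ on the group. Also, $\mathbf EG_\infty$ is the expected decrease of $\ln(|U|/|A|)$. Both decreases are nonnegative on irregular groups. For the third term, extend the sum to all points of $U$. When $x$ is uniform in $U$, the centroid $\bar u_s$ is a martingale, and Doob's inequality gives $\mathbf E\sup_s\|\bar u_s-\bar U\|^2\le4\mathbf E\|\bar u_\infty-\bar U\|^2$. By (1), these terms total at most $4(V_j-V_{j+1})$. This proves (10).

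We have $W_7\le D$. Groups with $|A|\ge\beta|U|$ contribute at most $\mathbf E\,r(x)^2$ to $\Phi_7$. Since $\pi\ln(1/\pi)\le\beta\ell$ for $\pi<\beta$, the other groups contribute at most $K^2\cdot2K^2\beta=2/K$. With Step 1, this gives $V_7+W_7+\Phi_7\lesssim D+1/K$. Averaging (10) over $j$ completes the step.

*Step 3: $V_j\le D+B_j+O(1/K)$ for every $j$.* Give the leaf $U$ the center $z$, the projection of $\bar U$ onto the unit ball. For $c\in C$, we have $\langle\bar U-z,c-z\rangle\le0$. On a regular group with center $c$, the average of $\|x-z\|^2-\|x-c\|^2$ is therefore
$$2\langle\bar A-z,c-z\rangle-\|c-z\|^2\le2\langle\bar A-\bar U,c-z\rangle-\|c-z\|^2\le\|\bar A-\bar U\|^2.$$
For any other point, the difference is at most $4\|x\|+1$. By (9) and Cauchy–Schwarz, such points contribute $O(1/K)$.

Steps 2 and 3 prove the lemma, since $V_j$ is non-increasing. ∎

### 6.3 Cost of Peeling

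Let $\bar Y=0$ and $\Sigma=V(Y)>0$. Let $C$ consist of the origin and at most $k$ other centers. For a piece $P$ of Peel$(Y,N)$, put
$$\rho_P^2=\frac{16\Sigma}{\kappa|P|},\qquad C_P=\{c\in C:\|c\|\le\rho_P\}.$$

**Lemma 6.3.** $\ \mathbf E\sum_P\operatorname{cost}(P,C_P)\le\operatorname{cost}(Y,C)+(2k+1)\eta\Sigma.$

*Proof.* Let $c(x)$ be the closest center to $x$. A sampled set $F$ *protects* $x$ if $x\in F$ and $|F|\,\|c(x)\|^2\le16\Sigma/\kappa$. The sets are cut off in order of size, so the piece $P$ of a protected point has $|P|\le|F|$, and $c(x)\in C_P$. We assign unprotected points to the origin. The loss for such a point is nonnegative and at most $\min\{\|x\|^2,2\langle x,c(x)\rangle\}$.

Let $\phi(x)$ be the probability that a single sample protects $x$. A point with $\phi(x)\ge\kappa^3/128$ remains unprotected with probability at most $\eta$. These points lose at most $\eta\Sigma$ in expectation.

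Fix a center $c\ne0$, and let $A=\{x:c(x)=c,\ \phi(x)<\kappa^3/128\}$. It suffices to show that $\sum_{x\in A}\langle x,c\rangle<\eta\Sigma$. Suppose otherwise, and let $a=\bar A$.

Every $x\in A$ is at least as close to $c$ as to the origin, so $\|c\|\le2\|x\|$ and $|A|\,\|c\|^2\le4\Sigma$. By Cauchy–Schwarz, $|A|\,\|a\|^2\ge\eta^2\Sigma/4=2\kappa\Sigma$. Let $\Sigma_i=\sum_{x\in Y}x_i^2$, and call $i$ *heavy* if $|A|a_i^2>\kappa\Sigma_i$. Then $\sum_{i\text{ heavy}}|A|a_i^2\ge\kappa\Sigma$.

For a heavy $i$, let $A_i=\{x\in A:x_i/a_i\ge1/2\}$. The sum of $x_i/a_i$ over $A_i$ is at least $|A|/2$, so Cauchy–Schwarz gives $|A_i|\ge\kappa|A|/4$. For $z\in A_i$, the pair $(z,i)$ has probability at least $a_i^2/(4\Sigma)$, and
$$|F(z,i)|\le4\Sigma_i/a_i^2\le4|A|/\kappa.$$
Hence $F(z,i)$ protects every point of $A$ that it contains. At least half of the ordered pairs $(x,z)\in A_i\times A_i$ have $x\in F(z,i)$. Therefore
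$$\sum_{x\in A}\phi(x)\ge\sum_{i\text{ heavy}}\frac{\kappa^2|A|^2}{32}\cdot\frac{a_i^2}{4\Sigma}\ge\frac{\kappa^3|A|}{128},$$
which contradicts the definition of $A$. ∎

### 6.4 Proof of Theorem 1.1

We first bound the cost of Candidate$(k,M)$. Let $C^*$ be an optimal set of $k$ centers. Consider a leaf $Y$ of $\mathcal B_k$ with $V(Y)>0$. Move the origin to $\bar Y$, and let $C=C^*\cup\{0\}$. Every piece satisfies the hypotheses of Lemma 6.2 with $\rho_P$ and $C_P$. The additive errors in that lemma total $O((N+1)V(Y)/(\kappa K))=O(\eta V(Y))$. By Lemma 6.3, the expected final cost on $Y$ is at most
$$(1+O(1/M))\operatorname{cost}(Y,C^*)+O(k\eta)V(Y).$$
We have $\sum_YV(Y)=\operatorname{cost}(X,\mathcal B_k)\lesssim k\,\mathrm{OPT}_k(X)$ and $k^2\eta=1/M$. So the candidate has expected cost at most $(1+O(1/M))\mathrm{OPT}_k(X)$.

By Markov's inequality, a run costs at most $1+1/M$ times its expectation with probability at least $1/(M+1)$. Thus, with high probability, the pool contains such a run for all $k,M\le n$. If $k$ or $M$ exceeds $n$, the tree of cost zero serves instead.

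Consider any tree in the pool, and suppose it has at most $L$ leaves, where $2\le L\le n$. Let $j$ be the first index with $L_j\ge L$. Then $L_j\le L^2$. After step $j$, the hierarchy refines a tree that is at least as cheap, and it has at most $L_0\cdots L_j\le L_j^2\le L^4$ leaves. Applying this to $\mathcal B_k$ proves (a). Applying it to a good candidate with $M=\Theta(1/\varepsilon)$ proves (b). ∎

## 7 Lower Bounds on the Number of Leaves

### 7.1 Proof of Theorem 1.2

For $x\in\{0,1\}^d$, let $f(x)$ be the largest $i$ with $x_i=1$, and let $f(0)=0$. A pruning of a decision tree on $\{0,1\}^d$ is *$k$-correct* if no leaf contains strings $x,y$ with $f(y)<f(x)<k$.

**Lemma 7.1.** *For every $a<4$ and $k_0$, there is $d$ such that every decision tree on $\{0,1\}^d$ has, for some $k\in[k_0,d]$, no $k$-correct pruning with at most $k^a$ leaves.*

*Proof.* We may assume $a\ge1$. Let $b=(a+4)/2$, and fix an integer $m$ with $4(b/4)^{m-2}\le1$. Let $t_0\ge k_0$ be a power of two that is sufficiently large in terms of $a$ and $m$. Let $d=t_0^{5^m}$.

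Extend the tree so that every path reads every bit exactly once. Suppose that for each $k\in[k_0,d]$ it has a $k$-correct pruning $\mathcal P_k$ with at most $k^a$ leaves.

For a node $v$, let $Z_v$ be the set of positions read on the way to $v$. Let $\operatorname{top}(v)$ be the largest position where the answer was 1, or zero if there is none. If some position strictly between $\operatorname{top}(v)$ and $k$ is missing from $Z_v$, then $v$ contains a forbidden pair $x,y$. So do its ancestors, and hence $v$ is an internal node of $\mathcal P_k$.

Call $v$ *$(t,j)$-fresh* if $\operatorname{top}(v)\le t$ and
$$|Z_v\cap[s]|\le\frac j{2m}s\quad\text{for all integers }s\ge t.$$
The root is $(t_0,0)$-fresh.

Let $v$ be $(t,j)$-fresh, where $j<m$, $t\ge t_0$, and $k=4t\le d$. Follow the answers 0 from $v$ to the first node $w$ such that $Z_w$ contains all positions strictly between $t$ and $k$. All nodes before $w$ on this path are internal in $\mathcal P_k$. Let $s$ be the largest integer with
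$$|Z_w\cap[s]|>\frac{j+1}{2m}s.$$
It exists and satisfies $s\ge k$, because $|Z_w\cap[k]|\ge3t-1>k/2$. Let $t'$ be the power of two in $(s,2s]$.

Since $v$ is fresh, more than $s/(2m)\ge t'/(4m)$ positions in $[s]$ are read between $v$ and $w$. Consider the children reached by answering 1 to these queries. They are pairwise disjoint, they are $(t',j+1)$-fresh, and they are nodes of $\mathcal P_k$. In particular, $t'\le4m(4t)^a\le t^5$. So $t'$ has at most $5\log_2t$ possible values.

Now suppose that we have $n_j$ disjoint $(t_j,j)$-fresh nodes, starting with $n_0=1$. Apply this construction to each of them, and let $t_{j+1}\in(t_j,t_j^5]$ be the most frequent value of $t'$. We obtain $n_{j+1}$ disjoint $(t_{j+1},j+1)$-fresh nodes of $\mathcal P_{4t_j}$, where
$$\frac{n_j\,t_{j+1}}{20m\log_2t_j}\le n_{j+1}\le(4t_j)^a.$$
The choice of $d$ allows $m$ such steps. Since $t_0$ is large, for every $j<m$ we get
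$$t_1\cdots t_{j+1}\le(4t_j)^a(20m\log_2t_j)^m\le t_j^b.$$

We finish with the standard argument for online bidding. Let $z_j=\ln(t_1\cdots t_j)$ and $z_0=0$. Then $z_{j+1}\le b(z_j-z_{j-1})$ for $1\le j<m$. The ratios $r_j=z_{j+1}/z_j$ exceed 1. They also satisfy $r_1\le b<4$ and
$$r_j\le b(1-1/r_{j-1})\le(b/4)\,r_{j-1}.$$
Hence $r_{m-1}<4(b/4)^{m-2}\le1$, a contradiction. ∎

We now construct the data set. Take $d$ from the lemma, a large integer $B$, and $\rho=B^d$. For each string $x$, include the point $(\rho^ix_i)_{i\le d}$ with multiplicity $(B\rho^2)^{d-f(x)}$. Threshold trees on this set are decision trees on $\{0,1\}^d$. We measure costs in units of $(B\rho^2)^d$.

For $k\le d$, use the centers $0,\rho e_1,\dots,\rho^{k-1}e_{k-1}$. The copies of a string with $f(x)<k$ cost at most $2\rho^{-2}\le2B^{-k}$ in total. The copies of any other string cost at most $2B^{-f(x)}\le2B^{-k}$. Thus
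$$0<\mathrm{OPT}_k(X)\le2^{d+1}B^{-k}.$$

If a pruning is not $k$-correct, some leaf contains strings with $f(y)<f(x)=j<k$. The corresponding points are at distance at least $\rho^j$, and both have weight at least $(B\rho^2)^{-j}$. This leaf costs at least $B^{-j}/2\ge B^{1-k}/2$. The competitive ratio is therefore at least $B/2^{d+2}$. Since $n\le2^dB^{d(2d+1)}$ and $d$ is fixed, the ratio is at least $n^c$ for some $c>0$ and all large $B$. ∎

### 7.2 Proof of Theorem 1.3

Choose a rational $\gamma>0$ with
$$\frac{\ln k}{16\ln L}\le\gamma^2\le\frac{\ln k}{8\ln L}.$$
For every $v\in\{\pm1\}^k$, create $d/2^k$ coordinates labeled $v$, where $d$ is a large multiple of $2^k$. Let $Q$ be uniform in $[k]$. Given $Q=j$, the coordinates of $x$ are independent signs, and a coordinate labeled $v$ has mean $\gamma v_j$. All probabilities are rational, so $x$ is uniform on a finite multiset $X$. Using the $k$ conditional means as centers gives $\mathrm{OPT}_k(X)\le nd(1-\gamma^2)$.

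Consider a tree of entropy at most $\ln L$. Each cut reads a new coordinate. Given $Q$ and the earlier answers, the answer has entropy
$$h\big(\tfrac{1+\gamma}2\big)\ge\ln2-\gamma^2\ge\tfrac12.$$
By the chain rule, the expected depth of $x$ is at most $2\ln L$. Each answer reveals at most $\gamma^2$ nats about $Q$, so the leaf reveals at most $2\gamma^2\ln L\le\frac14\ln k$. Let $\pi$ be the distribution of $Q$ given the leaf. Fano's inequality yields
$$\mathbf E\|\pi\|^2\le\mathbf E\max_j\pi_j\le\frac14+\frac{\ln2}{\ln k}\le\frac34.$$

In a leaf, an unread coordinate labeled $v$ has variance $1-\gamma^2\langle\pi,v\rangle^2$. The average of $\langle\pi,v\rangle^2$ over $v$ is $\|\pi\|^2$. Subtracting one for each coordinate that was read, we get
$$\operatorname{cost}(X,\mathcal T)/n\ge d\big(1-\tfrac34\gamma^2\big)-2\ln L.$$
For large $d$, the competitive ratio is at least $1+\gamma^2/5\ge1+\frac{\ln k}{80\ln L}$. ∎

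## 8 Upper Bound for the Gain Ratio Algorithm

Let $A_1,\dots,A_k$ partition $X$. In a cell $u$, let $\pi_j=|A_j\cap u|/|u|$, and let $\nu^j$ be uniform on $A_j\cap u$. We ignore empty intersections. For a cut, let $q_j$ be the $\nu^j$-probability of its far side. The *information gain* of the cut is
$$g=\sum_j\pi_j\operatorname{kl}(q_j,p)=h(p)-\sum_j\pi_jh(q_j),$$
and its *gain ratio* is $g/h(p)$. The greedy algorithm splits a leaf $u$ by a cut of maximum gain ratio whenever
$$V(u)>(1+\varepsilon)\sum_jV(A_j\cap u).$$

**Proof of Theorem 1.5.** The cost bound follows from the stopping rule and (1).

Consider a cell that is split. Apply Lemma 5.1 with $\alpha=0$ to each $\nu^j$. Let $\hat I$, $\hat J$, and $\hat v$ be the averages of $I$, $J$, and $\operatorname{Var}\nu^j$ with weights $\pi_j$. By (1), the splitting condition, and Cauchy–Schwarz,
$$\varepsilon\hat v<\sum_j\pi_j\|\bar\nu^j-\bar u\|^2\lesssim\hat I,\qquad\hat J\lesssim\hat v+\sqrt{\hat v\hat I}\lesssim(\varepsilon^{-1}+\varepsilon^{-1/2})\hat I.$$
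Here $\hat I=\sum_i\int\lambda g\,dt>0$ and $\hat I+\hat J=\sum_i\int\lambda h(p)\,dt$. So some cut has $h(p)\le\Gamma g$, where $\Gamma=1+O(\varepsilon^{-1}+\varepsilon^{-1/2})$. The cut of maximum gain ratio satisfies the same inequality.

Multiply this inequality by $|u|/n$ and sum over the internal nodes. By the chain rule, the left side becomes $H(\mathcal T)$. The right side becomes $\Gamma$ times the mutual information between the leaf and the cluster of a random point, which is at most $\Gamma\ln k$. ∎
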